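# Optimal Error Decay in Hypothesis Testing with Any Fixed Number of Memory States

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a clock and only three memory states can distinguish two distributions with vanishing error, as Koplowitz showed in 1975. To our knowledge, the best possible speed of this learning has remained unknown. We determine it for every fixed number of states $M\ge3$ and every pair of distinct, fully supported distributions on a finite alphabet, with matching upper and lower bounds on the sample complexity. With three states, the optimal error is polynomial in the sample size $n$, up to logarithmic factors that we identify. With four, it is $\exp(-\Theta((n/\log n)^{1/(2+\kappa)}))$, where $\kappa$ is an explicit function of the two distributions. With five or more, its logarithm has order $-\sqrt{n/f_M(n)}$, where $f_5(n)=(\log n)^\kappa\log\log n$ and $f_{M+1}(n)=f_M(\log n)$ for large $n$. Every additional state therefore improves the rate, and no fixed number attains $e^{-\Omega(\sqrt n)}$. The result also gives the optimal error decay in tandem networks with $M$-letter messages.

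## 1 Introduction

Finite-memory hypothesis testing (Cover, 1969) is one of the oldest models of learning under a resource constraint. A learner sees independent samples from one of two known distributions. Between samples it must compress its belief into one of $M$ states, by a rule that may change with time. Equivalently, $n$ agents stand in a line, and each sees one sample and passes one of $M$ messages to the next. With bounded likelihood ratios, three states are necessary and sufficient for the error to vanish (Koplowitz, 1975). In this work, we ask how many samples $M$ states need to reach error $\delta$.

We first identify the governing parameter $\kappa$, which measures how unlikely a run of favorable samples must be to carry a given amount of evidence. An analysis of such runs settles the case of three states.

We then introduce an induction on the number of states. It tracks the *strength* of a test, the product of its two error exponents, and shows that each further state puts one more logarithm into the answer. With $E=\log(1/\delta)$, the sample complexities are as follows.

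| States | Samples needed, up to constant factors |
|---|---|
| $3$ | $\delta^{-\kappa}E$ or $\delta^{-\kappa}E^{2+\kappa}$, by an explicit criterion |
| $4$ | $E^2\cdot E^\kappa\log E$ |
| $5$ | $E^2\cdot(\log E)^\kappa\log\log E$ |
| $6$ | $E^2\cdot(\log\log E)^\kappa\log\log\log E$, and so on |

An unconstrained learner needs only $\Theta(E)$ samples. Our upper bounds come from simple nested repetitions. The main contribution is the proof that no other way of quantizing beliefs, randomized or not, does better.

## 2 Problem Formulation

Logarithms are natural, $x_+=\max\{x,0\}$, and $\ell(x)=\max\{1,\log x\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the two distributions and the number of states. The letters $c,C$ denote such constants.

### 2.1 Finite-Memory Machines

The samples $X_1,X_2,\ldots$ are i.i.d. from $P$ or from $Q$. We write $\mathbb P$ and $\mathbb Q$ for the resulting laws.

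**Assumption 1.** *$P$ and $Q$ are distinct and have full support on a finite set $\mathcal X$.*

An *$M$-state machine of length $n$* starts in a fixed state $S_0$ and draws $S_t\in\{1,\ldots,M\}$ from a kernel $W_t(\cdot\mid S_{t-1},X_t)$. It then accepts (declares $P$) or rejects, by a possibly randomized function of $S_n$. All rules may depend on $t,n,P,Q$. The errors are $\alpha=\mathbb Q(\text{accept})$ and $\beta=\mathbb P(\text{reject})$. Let $n_M(\delta)$ be the least length at which $\max\{\alpha,\beta\}\le\delta$ is achievable. A machine can always be lengthened by ignoring samples.

Let $B=\max_x|\log(P(x)/Q(x))|$. From a given state, any event concerning the next $m$ transitions has probabilities under the two laws that are within a factor $e^{Bm}$. Write $p_t(s)=\mathbb P(S_t=s)$ and $q_t(s)=\mathbb Q(S_t=s)$. A state is *reachable* if these are positive. The belief it represents is then its log-likelihood ratio
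$$L_t(s)=\log\frac{p_t(s)}{q_t(s)}.$$

The *mirror image* of a statement exchanges $P$ with $Q$ and acceptance with rejection.

### 2.2 The Cost of a Run

A run of $m$ samples in a set $A$ has probability $P(A)^m$ under $P$ and likelihood ratio $(P(A)/Q(A))^m$. The best exchange rate between the two is
$$\kappa_P=\min_{A:\,P(A)>Q(A)}\frac{\log(1/P(A))}{\log(P(A)/Q(A))}\in(0,\infty).$$
Define $\kappa_Q$ by the mirror formula, and let $\kappa=\min\{\kappa_P,\kappa_Q\}$. For coins of bias $2/3$ and $1/3$, all three equal $\log_2(3/2)$.

Every $\varphi:\mathcal X\to[0,1]$ is a mixture of indicators, so Jensen's inequality gives
$$\mathbb E_Q\varphi\ge(\mathbb E_P\varphi)^{1+1/\kappa_P}.\tag{1}$$

For $x\ge1$, set
$$f(x)=f_4(x)=x^\kappa\ell(x),\qquad f_{M+1}(x)=f_M(\ell(x)).$$
These functions are nondecreasing and at least $1$. Since $\ell(Kx)\le K\ell(x)$ for $K\ge1$,
$$f_M(Kx)\le K^{\kappa+1}f_M(x).\tag{2}$$

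**Theorem 1.** *Under Assumption 1, as $\delta\to0$ with $E=\log(1/\delta)$,*
$$n_3(\delta)\asymp\begin{cases}\delta^{-\kappa}E&\text{if }\kappa_P=\kappa_Q,\\ \delta^{-\kappa}E^{2+\kappa}&\text{if }\kappa_P\ne\kappa_Q,\end{cases}\qquad\qquad n_M(\delta)\asymp E^2f_M(E)\quad\text{for every }M\ge4.$$

Inverting these relations gives the error rates in the abstract.

## 3 Related Work

Cover (1969) showed that four states with time-varying rules drive the error to zero for coins. Koplowitz (1975) reduced this to the optimal three. Cover, Freedman and Hellman (1976) described the structure of optimal rules for a known sample size. Time-invariant machines behave differently: their error stays bounded away from zero, at a level found by Hellman and Cover (1970). Berg, Ordentlich and Shayevitz (2024) survey the area.

In the language of tandem networks, Papastavrou and Athans (1992) studied when the error vanishes. The closest work on rates is by Tay, Tsitsiklis and Win (2008). For binary messages, they proved that the decay is always subexponential. Under bounded divergences they obtained the lower bound $e^{-O(n^d)}$ for every $d>1/2$, with a sharper bound under a further tail condition. Binary messages cannot learn at all under Assumption 1, so our question begins at three letters. Drakopoulos, Ozdaglar and Tsitsiklis (2013) showed that learning is possible when agents see two preceding decisions. Kanoria and Montanari (2011) studied subexponential decay on regular trees. We know of no earlier matching rates for any $M\ge3$.

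Our machines are also read-once branching programs of width $M$. Brody and Verbin (2010) and Steinberger (2013) studied the smallest coin bias that such programs detect with constant error. We instead fix the distributions and let the error vanish. Like them, we sort states by likelihood ratio and use nested AND/OR constructions, starting from the tribes function (Ben-Or and Linial, 1985).

The product of error exponents goes back to the length–width inequality of Moore and Shannon (1956). Related quadratic barriers appear in formula amplification (Boppana, 1985) and deterministic approximate counting (Wang, 2024). Our task is to find the exact cost beyond the quadratic term for each width.

## 4 The Complexity of Testing with Three States

We begin with tests that may stop early, which also supply the base case of the later induction. Algorithms appear in Appendix A and proofs in Appendix B.

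### 4.1 Stopping Early

A *sequential test with $k$ working states* is a machine with $k+2$ states that starts in one of the $k$ working states. The other two states are absorbing, one accepting and one rejecting. When convenient, we fold the final decision into the last transition, so that the test has stopped by time $n$. The two absorbing states together are worth one ordinary state.

**Proposition 1.** *For every sequential test with $k$ working states, some $(k+1)$-state machine of the same length has no larger $\alpha$ and no larger $\beta$. Conversely, for every $(k+1)$-state machine, some sequential test with $k$ working states and the same length has no larger $\alpha+\beta$.*

### 4.2 Two Working States

Fix a sequential test with two working states. Let $p_t$ and $q_t$ be the probabilities, under $\mathbb P$ and $\mathbb Q$, that it is still working at time $t$. A working state can only become much more convincing than its companion through a run. This yields the following balance condition.

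**Proposition 2.** *Every working state $s$ satisfies $q_t(s)\gtrsim q_t\,p_t(s)^{1+1/\kappa_P}$ at every time $t$.*

Applied to a test that never stops early, this recovers the fact that two states cannot learn. It also limits how often a test can reject with strong evidence.

**Proposition 3.** *If $p_{t-1}\ge p>0$ and $z\ge e^B$, then*
$$\mathbb Q(\text{reject by }t)\le\frac zp\,\mathbb P(\text{reject by }t)+C\Big(1+\frac t{\log z}\Big)z^{-\kappa_Q}.$$

Restarting this estimate on successive intervals controls exponentially small probabilities.

**Proposition 4.** *Suppose $p_t=e^{-\lambda}>0$, and let $r=\sum_{u<t}\mathbb P(\text{reject at }u+1)/p_u$. Then $r\le\min\{\lambda,\beta e^\lambda\}$, and for every $g\ge1$,*
$$\log\frac1{\mathbb Q(\text{not rejected by }t)}\lesssim(1+\lambda)\Big(1+\lambda+gr+\frac t{f(g)}\Big).$$

### 4.3 The Three-State Rate

When $\kappa_P=\kappa_Q$, runs in both directions are equally cheap, and alternating between them saves logarithmic factors. Otherwise the cheaper direction alone is optimal up to constants.

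**Proposition 5.** *Theorem 1 holds for $M=3$.*

## 5 Testing with Four or More States

### 5.1 Nested Repetition

One extra state lets a machine repeat a test and demand unanimity. This multiplies one error exponent by the number of repetitions and reduces the other only by the logarithm of that number. Alternating the direction of repetition gives the upper bound.

**Proposition 6.** *For every $M\ge4$, $n_M(\delta)\lesssim E^2f_M(E)$.*

### 5.2 The Strength of a Test

Define the *strength* of a test as $\log(1/\alpha)\log(1/\beta)$. A test with a zero error is constant, and we give it strength zero. Put $N_4(w)=wf(w)$, and $N_M(w)=w$ for $M\ge5$. Our induction concerns the following statement.

**(H$_M$)** *For all $w\ge1$, every sequential test with $M-2$ working states and length at most $N_M(w)$ has strength $\lesssim N_M(w)/f_M(w)$.*

**Proposition 7.** *(H$_4$) holds.*

To use this statement, we follow the Bayes risk of a machine under all priors at once:
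$$R_t(\theta)=\sum_s\min\{p_t(s),e^\theta q_t(s)\},\qquad\theta\in\mathbb R.$$
An accurate machine must devote one state to strong belief in each hypothesis. For $\theta$ far from both of these beliefs, short-term progress comes almost entirely from the other $M-2$ states.

**Proposition 8.** *Let $M\ge4$ and assume (H$_M$). There is a constant $K\ge1$ with the following property. Take any $M$-state machine, any $w\ge1$, and any time interval $I=[t_0,t_1]$ with $t_1-t_0\le N_M(w)$. Put*
$$\theta_-=\max_{t\in I}\min_sL_t(s),\qquad\theta_+=\min_{t\in I}\max_sL_t(s),$$
*where $s$ ranges over reachable states. If $\theta_-+Kw\le\theta_+-Kw$, then*
$$\int_{\theta_-+Kw}^{\theta_+-Kw}\Big(\log\frac{R_{t_0}(\theta)}{R_{t_1}(\theta)}\Big)_+d\theta\lesssim\frac{N_M(w)}{f_M(w)}.$$

Reaching error exponents $a\ge b$ requires progress of order $b$ over a range of $\theta$ of length of order $a$. Summing over time intervals gives the next bound.

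**Proposition 9.** *Let $M\ge4$ and assume (H$_M$). If an $M$-state machine of length $n$ has $\alpha\le e^{-a}$ and $\beta\le e^{-b}$, and $\min\{a,b\}$ exceeds a sufficiently large constant, then*
$$n\gtrsim ab\,f_M(\min\{a,b\}).$$

### 5.3 One More State, One More Logarithm

Proposition 9 is weak for lopsided tests, whose smaller exponent may be constant. However, a long test that gains evidence quickly must contain shorter pieces that gain evidence quickly and fail only with probability $n^{-c}$. Both exponents of such a piece are at least $c\log n$. This is the source of the extra logarithm.

**Proposition 10.** *For every $M\ge4$, (H$_M$) implies (H$_{M+1}$).*

By Propositions 7 and 10, (H$_M$) holds for all $M\ge4$. Proposition 9 with $a=b=E$ then matches Proposition 6. Together with Proposition 5, this proves Theorem 1.

## 6 Discussion & Conclusion

We have determined the sample complexity of binary testing, up to constant factors, for every fixed memory size at which learning is possible. For $M\ge4$, the optimal order is attained by a deterministic read-once formula of depth $M-1$ that only asks whether each sample lies in one fixed set. The distributions affect the rate through the cost of their cheapest run.

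The result has three limitations. The constants depend on $M$, $P$ and $Q$, so it does not cover growing memory or hypotheses that approach one another. The constructions know the sample size. The lower bounds also apply to learners that must be accurate at all times, but we do not claim matching constructions for them. Finally, unbounded likelihood ratios and more than two hypotheses fall outside our analysis.

## A Algorithms

Fix a set $A$ attaining $\kappa_P$. For $u\in(0,1]$, a *$P$-trial at level $u$* reads $m$ samples, where $m$ is the least positive integer with $P(A)^m\le u$. It succeeds if all of them lie in $A$. It uses two states and has length $\lesssim1+\log(1/u)$. Its success probability lies in $[P(A)u,u]$ under $P$, and is at most $u^{1+1/\kappa_P}$ under $Q$. A *$Q$-trial* is the mirror image.

**Algorithm 1: Tribes** (three states; inputs $a,b\ge1$).

1. Set $u=(2be^a/P(A))^{-\kappa_P}$ and $N=\lceil b/(P(A)u)\rceil$.
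2. Perform $N$ successive $P$-trials at level $u$.
3. Enter an absorbing accepting state at the first success. Reject if there is none.

**Algorithm 2: Alternating trials** (two working states; input $\delta$; for $\kappa_P=\kappa_Q$).

1. For $j=0,1,\ldots,\lfloor\log_2(1/\delta)\rfloor$, set $u_j=(2^j\delta)^\kappa$ and alternate $\lceil C/u_j\rceil$ trials of each kind at level $u_j$.
2. Stop at the first success. Accept if it is a $P$-trial and reject if it is a $Q$-trial.
3. Reject if no trial succeeds.

**Algorithm 3: Unanimous repetition** (one extra state; inputs a machine, an integer $N$ and a verdict $v$).

1. Run $N$ copies of the machine in succession.
2. If a copy returns the opposite of $v$, enter an absorbing state that returns this opposite verdict. Otherwise return $v$.

Algorithm 3 raises the probability of wrongly returning $v$ to the power $N$. It multiplies the other error by at most $N$.

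## B Proofs

### B.1 Proof of Proposition 1

Given a sequential test, let $(\alpha_t(s),\beta_t(s))$ be its errors from working state $s$ with $t$ samples remaining. We construct a $(k+1)$-state machine such that, for each $s$, some randomized decision rule on $S_t$ has errors at most $(\alpha_t(s),\beta_t(s))$. This is trivial for $t=0$.

Suppose it holds at $t$. For each $s$, use $X_{t+1}$ to simulate the transition from $s$ with $t+1$ samples remaining. Then apply to $S_t$ the rule of the resulting state, which is a constant rule if that state is absorbing. This gives $k$ rules on $(S_t,X_{t+1})$ with the required errors. By the Neyman–Pearson lemma, each is dominated by a randomized likelihood-ratio threshold rule. With a common uniform variable for ties, the $k$ acceptance events are nested. Let $S_{t+1}$ be the number of them that occur. It takes $k+1$ values and determines all $k$ decisions.

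Conversely, take a $(k+1)$-state machine. We construct $k$ working states with $t$ samples remaining such that every rule on $S_t$ is dominated, in both errors, by a mixture of these states and the two absorbing states. Again $t=0$ is trivial.

Sort the values of $S_{t+1}$ by likelihood ratio. Every rule on $S_{t+1}$ is dominated by a mixture of the two constant rules and the $k$ other threshold rules. Conditionally on $X_{t+1}=x$, each of these $k$ rules is a randomized rule on $S_t$, so it is dominated by a mixture of the states already built. Use that mixture as the transition law of a new working state on input $x$. At $t=n$, start from the component of the final mixture with the smallest $\alpha+\beta$. ∎

### B.2 Proof of Proposition 2

At each time $u$, call one working state $d_u$ *lower* and the other $h_u$ *upper*, so that
$$q_u(d_u)\,p_u\ge q_u\,p_u(d_u),\qquad q_u(h_u)\,p_u\le q_u\,p_u(h_u).\tag{3}$$
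Take the initial state to be lower. We may assume $p_t>0$. For $u\le t$, (3) gives $q_u(d_u)\ge q_t\,p_u(d_u)$. This proves the claim for $d_t$.

For $u<t$, let $m_u$ be the $\mathbb P$-probability of being lower at time $u$ and upper at times $u+1,\ldots,t$. Thus $\sum_um_u=p_t(h_t)$. Let $\pi_u$ be the $\mathbb P$-probability, starting from $h_{u+1}$, of remaining upper through time $t$. Applying (1) at each step of this stay shows that the event defining $m_u$ has $\mathbb Q$-probability at least
$$q_t\,e^{-B}\,\pi_u^{1/\kappa_P}m_u.$$

The sequence $\pi_u$ is nondecreasing, and $\sum_{v\le u}m_v=p_{u+1}(h_{u+1})\pi_u\le\pi_u$. So the terms with $\pi_u\le p_t(h_t)/2$ account for at most half of $p_t(h_t)$. The remaining terms give
$$q_t(h_t)\ge q_t\,e^{-B}\big(p_t(h_t)/2\big)^{1+1/\kappa_P}.\qquad∎$$

### B.3 Proof of Proposition 3

Use the labels from (3). For $u<t$ we have $q_u(h_u)\le p_u(h_u)/p$. Divide $[0,t]$ into $\lesssim1+t/\log z$ intervals of length at most $\lfloor(\log z)/B\rfloor$. Consider the rejections during one interval, which starts at time $u_0$.

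First take trajectories that visit the upper state between $u_0$ and their rejection. Split them according to the last such visit. By the Markov property and the bound on the interval length, their $\mathbb Q$-probability is at most $z/p$ times their $\mathbb P$-probability.

The other trajectories remain lower from $u_0$ until rejection. Let $p'_u,q'_u$ be the probabilities of being lower throughout $[u_0,u]$. The mirror images of Proposition 2 and (1) give
$$p'_u\ge c\,p\,(q'_u)^{1+1/\kappa_Q}.$$
Hence, for a suitable $C$, the inequality $q'_u\ge Cz^{-\kappa_Q}$ implies $e^Bq'_u\le(z/p)p'_u$. For such $u$, rejections at time $u+1$ again have probability ratio at most $z/p$. Since $q'_u$ is nonincreasing, the remaining rejections have total $\mathbb Q$-probability at most $Cz^{-\kappa_Q}$. Sum over the intervals. ∎

### B.4 Proof of Proposition 4

Each term of $r$ is at most $1-p_{u+1}/p_u\le\log(p_u/p_{u+1})$, so $r\le\lambda$. The bound $r\le\beta e^\lambda$ follows from $p_u\ge p_t$.

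Fix a small constant $c_0$. Call an interval $[u,v]$ *calm* if

- $p_v\ge p_u/2$,
- its terms in $r$ sum to at most $c_0/g$, and
- $v-u\le f(g)$.

Starting from time $0$, repeatedly take a maximal calm interval, possibly of length zero, and then one more step. Each such pair except the last violates one of the three conditions. So $[0,t]$ splits into $\lesssim1+\lambda+gr+t/f(g)$ pieces, each calm or a single step. It suffices to show that, across a piece, $\mathbb Q(\text{not yet rejected})$ shrinks by at most a factor $e^{C(1+\lambda)}$.

For a piece $[u,v]$, choose a working state $i$ at time $u$ from which at least half of the mass $p_v$ descends. Then $p_u(i)\ge e^{-\lambda}/2$, so Proposition 2 gives $q_u(i)\ge e^{-C(1+\lambda)}q_u$.

If the piece is a single step, the test continues working from $i$ with $\mathbb P$-probability at least $e^{-\lambda}/2$. It therefore does so with $\mathbb Q$-probability at least $e^{-B-\lambda}/2$.

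If the piece is calm, then $p_u(i)\ge p_u/4$. Started from $i$, the test is still working at $v$ with $\mathbb P$-probability at least $1/4$. It rejects by $v$ with $\mathbb P$-probability at most $4c_0/g$. Apply Proposition 3 with $p=1/4$ and $z=K_0g$, where $K_0\ge\max\{e,e^B\}$. The $\mathbb Q$-probability of rejection from $i$ is at most
$$16K_0c_0+C\Big(1+\frac{f(g)}{\log(K_0g)}\Big)(K_0g)^{-\kappa}\le16K_0c_0+2CK_0^{-\kappa}.$$
This is at most $1/2$ if we choose $K_0$ large and then $c_0$ small.

In both cases, a fraction $e^{-C(1+\lambda)}$ of $q_u$ avoids rejection. Mass that has already been accepted is never rejected. ∎

### B.5 Proof of Proposition 5

**Upper bounds.** By symmetry assume $\kappa=\kappa_P$. Algorithm 1 has $\beta\le e^{-NP(A)u}\le e^{-b}$ and $\alpha\le Nu^{1+1/\kappa}\le e^{-a}$. Its length is
$$\lesssim b\,(be^a)^\kappa(a+\log b).\tag{4}$$
Taking $a=b=E$ gives $n_3(\delta)\lesssim\delta^{-\kappa}E^{2+\kappa}$.

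If $\kappa_P=\kappa_Q$, use Algorithm 2. Choose its constant so that, under either law, each stage is passed without stopping with probability at most $1/4$. Given that stage $j$ is reached, it errs with probability $\lesssim u_j^{1/\kappa}=2^j\delta$. Each total error is therefore $\lesssim\sum_j4^{-j}2^j\delta+\delta^2\lesssim\delta$. The length is $\lesssim E\sum_j(2^j\delta)^{-\kappa}\lesssim\delta^{-\kappa}E$. Rescale $\delta$ by a constant and apply Proposition 1.

**Lower bounds.** By Proposition 1, consider a sequential test with two working states and $\alpha,\beta\le2\delta$ that stops by time $n$.

Let $t$ be the first time that $\min\{p_t,q_t\}<1/2$. By symmetry suppose $q_t<1/2$, so that $\mathbb Q(\text{reject by }t)\ge1/2-2\delta$. Proposition 3 with $p=1/2$ and $z=1/(32\delta)$ gives
$$\tfrac12-2\delta\le\tfrac18+C(1+n/\log z)z^{-\kappa}.$$
Hence $n\gtrsim\delta^{-\kappa}E$.

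Now suppose $\kappa_P\ne\kappa_Q$, and by symmetry $\kappa=\kappa_Q<\kappa_P$. Fix $\gamma>0$ with $(1-2\gamma)\kappa_P>\kappa$. We may assume $n\le\delta^{-\kappa}E^{2+\kappa}$. Let $t$ be the first time that $q_t<\delta^\gamma$. The mirror image of Proposition 3, with $z=\delta^{-(1-2\gamma)}$, gives
$$\mathbb P(\text{accept by }t)\le2\delta^\gamma+Cn\,\delta^{(1-2\gamma)\kappa_P}=o(1).$$
Thus $p_t\ge1/2$ for small $\delta$, while $\mathbb Q(\text{not rejected by }t)\le\delta^\gamma+2\delta$. Proposition 4 applies with $r\le4\delta$ and yields $E\lesssim1+g\delta+n/f(g)$. Taking $g=cE/\delta$ with $c$ small gives $n\gtrsim Ef(cE/\delta)\asymp\delta^{-\kappa}E^{2+\kappa}$. ∎

### B.6 Proof of Proposition 6

By symmetry assume $\kappa=\kappa_P$. We prove the following by induction on $M\ge4$. Whenever $1\le x\le y\le e^x$, some $M$-state machine of length $\lesssim xyf_M(x)$ has one error at most $e^{-x}$ and the other at most $e^{-y}$.

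We first need an $(M-1)$-state machine of length $\lesssim xx'f_M(x)$ whose errors are at most $e^{-3x}$ and $e^{-x'}$, for some $x'\in[1,2x]$.

- For $M=4$, take $x'=1$ and use (4) with $a=1$ and $b=3x$.
- For $M\ge5$, take $x'=\log(3x)$ and apply the induction hypothesis to the pair $(x',3x)$. Here $f_{M-1}(x')=f_M(3x)\lesssim f_M(x)$.

Apply Algorithm 3 with $N=\lceil y/x'\rceil$, requiring unanimity for the verdict whose error is at most $e^{-x'}$. The errors become at most $e^{-y}$ and $Ne^{-3x}\le2e^{-2x}\le e^{-x}$. Since $N\le3y/x'$, the length is as claimed. Finally take $x=y=E$. ∎

### B.7 Proof of Proposition 7

Take a test with two working states that stops by time $n\le wf(w)$. Let $a=\log(1/\alpha)$ and $b=\log(1/\beta)$, and by symmetry assume $a\ge b$. We must show that $ab\lesssim w$. This is immediate if $a\le C_0\ell(w)$, so assume $a>C_0\ell(w)$ for a large constant $C_0$.

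Let $t$ be the first time that $q_t<e^{-a/2}$. The mirror image of Proposition 3, with $z=e^{a/4}$, gives
$$\mathbb P(\text{accept by }t)\le e^{-a/4}+Cne^{-\kappa a/4}\le e^{-c_0a},\qquad c_0=\min\{1,\kappa\}/8.$$
Put $d=1-\beta$, and note that $b\le2d$ when $d\le1/2$. If $d\le2e^{-c_0a}$, then $ab\lesssim1$. Otherwise $p_t\ge d/2$, so $\lambda=\log(1/p_t)\le\log(2/d)$. Also $\mathbb Q(\text{not rejected by }t)\le2e^{-a/2}$.

If $d\le1/2$, apply Proposition 4 with $g=w$ and $r\le\lambda$. It gives $a\lesssim(1+\lambda)^2w$, and hence
$$ab\lesssim d\,(1+\log(2/d))^2\,w\lesssim w.$$

If $d>1/2$, then $\lambda\le\log4$ and $r\le4e^{-b}$. Apply Proposition 4 with $g=we^{b/2}$ to get
$$a\lesssim1+we^{-b/2}+we^{-\kappa b/2}.$$
The constant term can be absorbed because $a>C_0$. Multiplying by $b$ gives $ab\lesssim w$. ∎

### B.8 Proof of Proposition 8

At each $t\in I$, designate a reachable state minimizing $L_t$ as *low* and one maximizing it as *high*. These two *extreme* states are distinct because $\theta_-<\theta_+$. Call the other $M-2$ states *inner*. For a time interval $J\subseteq I$ and inner states $i,j$ at its endpoints, let $p_J(i,j)$ and $q_J(i,j)$ be the probabilities of moving from $i$ to $j$ through inner states only.

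Fix $\theta$ in the range of integration. Put $z=e^\theta$ and $x=\min\{\theta-\theta_-,\theta_+-\theta\}\ge Kw$. Define
$$F=\mathbb P(\text{the first extreme visit in }I\text{ is low})+z\,\mathbb Q(\text{the first extreme visit in }I\text{ is high}),$$
$$U=\sum_{i,j\text{ inner}}\min\{p_{t_0}(i)\,p_I(i,j),\ z\,q_{t_0}(i)\,q_I(i,j)\}.$$
We will show that
$$R_{t_1}(\theta)\ge(1-\varepsilon(x))(F+U),\tag{5}$$
where $\varepsilon(x)=0$ for $M\ge5$ and $\varepsilon(x)=Ce^{-c\sqrt{x/w}}$ for $M=4$. We take $K\ge\max\{1,4B\}$ large enough that $\varepsilon(x)\le1/2$.

**Step 1: steep passages are rare.** This step is a dyadic chaining argument, needed only for $M=4$. For $M\ge5$, declare that no passage is steep.

Let $m$ be the least power of two with $m\ge wf(w)$. Consider the dyadic subintervals of $[t_0,t_0+m]$ that lie in $I$ and have length at least one. At level $k$ there are at most $2^k$ of them, each of length $m2^{-k}$.

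Put $\eta=1/(2\kappa+4)$ and $g_k=2w2^{-2\eta k}$. Since $2^k\le2w^{\kappa+2}$, we have $g_k\ge1$. By (2), $m2^{-k}/f(g_k)\le g_k$.

For a level-$k$ interval $J$ with $p_J(i,j)>0$, start the machine at $i$. Treat every exit from the inner states, and every final state other than $j$, as a rejection. Proposition 4 with $g=g_k$ gives
$$\log\frac{p_J(i,j)}{q_J(i,j)}\lesssim\Big(1+\log\frac1{p_J(i,j)}\Big)^2\,w\,2^{-2\eta k}.$$

Call $(J,i,j)$ *$P$-steep* if the left side exceeds $c_1x2^{-\eta k}$, where $c_1=(1-2^{-\eta})/4$. Such a passage has
$$p_J(i,j)\le\exp\big(1-c\sqrt{x/w}\;2^{\eta k/2}\big).$$
Define *$Q$-steep* passages by the mirror image. There are at most $4\cdot2^k$ passages at level $k$, so
$$\sum_{P\text{-steep}}p_J(i,j)+\sum_{Q\text{-steep}}q_J(i,j)\le\varepsilon(x).\tag{6}$$

**Step 2: unspoiled excursions do not cross $\theta$.** A *low excursion* starts at a visit to the low state and ends at the next extreme visit. It becomes *spoiled* when it first completes a $P$-steep passage. High excursions are defined by the mirror image.

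For $u<v$, let $\mathcal E(u,v,j)$ be the event of being low at time $u$, inner strictly between $u$ and $v$, and in state $j$ at time $v$. We claim that
$$\mathbb P\big(\mathcal E(u,v,j),\text{ not spoiled by time }v-1\big)\le z\,\mathbb Q\big(\mathcal E(u,v,j)\big).\tag{7}$$

For $M\ge5$, the likelihood ratio of $\mathcal E(u,v,j)$ is at most $e^{\theta_-+Bw}\le z$. The same bound covers $M=4$ when $v=u+1$.

Otherwise, split $[u+1,v-1]$ into dyadic intervals, with at most two per level. Partition $\mathcal E(u,v,j)$ according to the states at their endpoints. A cell containing an unspoiled trajectory has no $P$-steep passage among these intervals. By the Markov property, its log-likelihood ratio is at most
$$\theta_-+2B+2c_1x\sum_{k\ge0}2^{-\eta k}\le\theta_-+x\le\theta.$$
Summing over these cells proves (7). Its mirror image holds for high excursions.

**Step 3: proof of (5).** Define
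$$Z_t=\mathbb P(\text{an unspoiled low excursion is in progress at }t)+z\,\mathbb Q(\text{an unspoiled high excursion is in progress at }t),$$
where a visit to an extreme state counts as the start of a new excursion. Let $D_t\ge0$ be the weighted mass removed at time $t$ because it becomes spoiled. Define $G_t$ by $G_{t_0}=Z_{t_0}$ and $Z_t=Z_{t-1}+G_t-D_t$.

Apart from spoiling, the first term of $Z_t$ loses mass only when an unspoiled low excursion reaches the high state. By (7), the arrivals of all low excursions at the high state add at least as much to the second term. The reverse transfers are handled by the mirror image. Spoiled excursions that return to their own extreme state only add mass. Hence $G_t$ is at least the weighted mass of first extreme visits at time $t$. In particular,
$$G_t\ge0,\qquad\sum_tG_t\ge F,\qquad\max_tZ_t\le\sum_tG_t.$$

A low excursion first spoiled by $(J,i,j)$ was counted in $Z$ at the start of $J$. By the Markov property, such excursions have mass at most $p_J(i,j)\max_tZ_t$. The mirror bound holds for high excursions. So (6) gives $\sum_tD_t\le\varepsilon(x)\sum_tG_t$, and therefore
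$$Z_{t_1}\ge(1-\varepsilon(x))F.$$

Now partition all trajectories by their state at $t_1$, together with the time and type of their last extreme visit in $I$. If there is no such visit, use their state at $t_0$ in its place. Since the minimum is superadditive, $R_{t_1}(\theta)$ is at least the sum of $\min\{\mathbb P,z\mathbb Q\}$ over the cells. The cells without an extreme visit contribute $U$. By (7), its mirror image, and $\theta_-\le\theta\le\theta_+$, the others contribute at least $Z_{t_1}$. This proves (5).

**Step 4: integration.** Split $F+U$ according to the reachable state $s$ at time $t_0$. An extreme state contributes exactly its term in $R_{t_0}(\theta)$.

An inner state contributes $p_{t_0}(s)\beta'+z\,q_{t_0}(s)\alpha'$, where $\alpha',\beta'$ are the errors of a sequential test. This test starts at $s$, accepts on reaching the high state, and rejects on reaching the low state. Otherwise it decides at $t_1$ according to some subset of the inner states. It has $M-2$ working states, and it belongs to a family of at most $M2^M$ tests that does not depend on $\theta$.

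A ratio of sums is at most the largest ratio of corresponding terms. Thus (5) gives
$$\Big(\log\frac{R_{t_0}(\theta)}{R_{t_1}(\theta)}\Big)_+\le2\varepsilon(x)+\sum_{\text{tests}}\Big(\log\frac{\min\{1,e^{\vartheta}\}}{\beta'+e^{\vartheta}\alpha'}\Big)_+,\qquad\vartheta=\theta-L_{t_0}(s).$$

Write $\alpha'=e^{-a}$ and $\beta'=e^{-b}$, noting that constant tests contribute nothing. A summand is at most $\min\{b,a-\vartheta\}_+$ for $\vartheta\ge0$, and at most $\min\{a,b+\vartheta\}_+$ for $\vartheta\le0$. Its integral is therefore at most $2ab$, which is $\lesssim N_M(w)/f_M(w)$ by (H$_M$). The integral of $\varepsilon(x)$ is zero for $M\ge5$, and is $\lesssim w=N_4(w)/f_4(w)$ for $M=4$. ∎

### B.9 Proof of Proposition 9

By symmetry assume $a\ge b$. Put $h=b/8$ and $w=h/K$, with $K$ from Proposition 8. Define windows
$$\Theta_j=[jh,(j+1)h],\qquad1\le j\le J=\lfloor a/(2h)\rfloor-1.$$
They lie in $[0,a/2]$, and $J\ge a/(4h)$.

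Let $L_t^*=\max_sL_t(s)$. Then $L_0^*=0$, $L^*_{t+1}\le L^*_t+B$, and $\min_sL_t(s)\le0$. We also have
$$R_t(\theta)\ge\min\{1,e^{\theta-L_t^*}\},\qquad R_n(\theta)\le\beta+e^\theta\alpha\le2e^{-4h}\quad(\theta\le a/2).$$
Taking $\theta=a/2$ shows that $L_n^*\ge a/2+4h-\log2\ge(J+2)h$.

Let $t_j$ be the earliest time such that $L_t^*\ge(j+2)h$ for all $t\in[t_j,n]$. Then $L^*_{t_j}\le(j+2)h+B$. So for $\theta\in\Theta_j$ and large $h$,
$$\log\frac{R_{t_j}(\theta)}{R_n(\theta)}\ge2h-B-\log2\ge h.$$

Cut $[0,n]$ at every $t_j$ and at all multiples of $\lfloor N_M(w)\rfloor$. This creates $\lesssim J+n/N_M(w)$ intervals. On an interval after $t_j$ we have $\theta_-\le0$ and $\theta_+\ge(j+2)h$, so $\Theta_j$ lies in the range covered by Proposition 8. Integrating over the windows and summing over the intervals gives
$$Jh^2\lesssim\Big(J+\frac n{N_M(w)}\Big)\frac{N_M(w)}{f_M(w)}\le Jh+\frac n{f_M(w)}.$$
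For large $h$, the term $Jh$ can be absorbed. Therefore $n\gtrsim Jh^2f_M(w)\gtrsim ab\,f_M(b)$, using (2). ∎

### B.10 Proof of Proposition 10

Let $D(n)$ be the supremum, over $M$-state machines of length $n$, of the divergence $\sum_sp_n(s)L_n(s)$. Put $\psi(n)=\ell(n)f_M(\ell(n))$. We first prove that
$$D(n)\lesssim n/\psi(n).\tag{8}$$

Fix a machine of large length $n$. Let $Y_t=L_t(S_t)$, and take expectations under $\mathbb P$. For $u<v$, data processing and the chain rule give
$$\mathbb E(Y_v-Y_u)\le D(v-u)\le B(v-u).\tag{9}$$
Put $V=Y_u+\sum_{u<t\le v}\log(P(X_t)/Q(X_t))$. A change of measure gives $\mathbb Ee^{Y_v-V}=\mathbb E_{\mathbb Q}e^{Y_v}=1$. Since $y_+\le e^y$,
$$\mathbb E\big(Y_v-Y_u-B(v-u)\big)_+\le1.\tag{10}$$
Applying this to single steps, and using $\mathbb EY_n\ge0=Y_0$, yields
$$\sum_{t<n}\mathbb E|Y_{t+1}-Y_t|\le2(B+1)n.\tag{11}$$

**Choosing a scale.** Let $K_1=\lceil2^{\kappa+4}M^2\rceil$ and $\sigma=n^{1/(4K_1)}$. Consider the $K_1$ disjoint ranges $[A,\sigma^2A)$ with $A=\sqrt n\,\sigma^{2k}$ and $0\le k<K_1$. Call a time $t$ *bad* for a range if two reachable states have values of $L_t$ whose difference lies in it.

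Each time is bad for at most $M^2$ ranges. So we can fix a range with at most $2M^2n/K_1$ bad times. Let $m=\lceil\sigma A\rceil$, so that $\sqrt n\le m\le2n/\sigma<n$. Averaging over offsets, choose a grid of spacing $m$ that contains at most $2M^2n/(K_1m)$ bad times.

By (9), the two incomplete blocks contribute at most $2Bm\lesssim n/\psi(n)$ to $\mathbb EY_n$. Each complete block with a bad right endpoint contributes at most $D(m)$.

**The other blocks.** Let $[u,v]$ be a complete block whose right endpoint is not bad. Put $\xi=C_1m/\psi(n)$ for a large constant $C_1$. For a reachable state $i$ at time $u$, let $y=L_u(i)$ and
$$\chi_i=\mathbb P\big(|Y_v-y|\ge\sigma^2A/2\ \big|\ S_u=i\big).$$
We claim that, if $p_u(i)\ge1/n$, then
$$\mathbb P(Y_v-y>\xi+A\mid S_u=i)\le\sqrt\sigma\,\chi_i.\tag{12}$$

This is immediate if $\chi_i\ge\sigma^{-1/2}$, or if no value of $L_v$ lies in $(y+\xi+A,\ y+\sigma^2A/2)$. Suppose that neither holds. Since $v$ is not bad, no value of $L_v$ then lies in $(y-\sigma^2A/2,\ y+\xi]$. Start the machine from $i$ at time $u$, and accept at time $v$ exactly when $Y_v>y+\xi$. This test has
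$$\beta\le\chi_i\le\sigma^{-1/2},\qquad\alpha\le\frac{e^{-y-\xi}}{q_u(i)}=\frac{e^{-\xi}}{p_u(i)}\le e^{-\xi/2}.$$
Apply Proposition 9 with $a=\xi/2$ and $b=(\log n)/(8K_1)$. By (2), it gives $m\ge c\,\xi\,\psi(n)=cC_1m$, with $c$ independent of $C_1$. This is false for large $C_1$, which proves (12).

By (10) and (12), the block contributes at most
$$1+\xi+A+Bm\Big(\frac Mn+\sqrt\sigma\sum_ip_u(i)\chi_i\Big).$$
By (11) and Markov's inequality, the sum of $\sum_ip_u(i)\chi_i$ over all blocks is $\lesssim n/(\sigma m)$. There are at most $n/m$ complete blocks. Their total contribution is therefore
$$\lesssim\frac nm+\frac n{\psi(n)}+\frac n\sigma+1+\frac n{\sqrt\sigma}\lesssim\frac n{\psi(n)}.$$

**Solving the recursion.** We have shown that
$$\mathbb EY_n\le\frac{Cn}{\psi(n)}+\frac{2M^2n}{K_1m}\,D(m)$$
for some $m\in[\sqrt n,n)$. By (2), $\psi(n)\le2^{\kappa+2}\psi(m)$. Hence $d(n)=D(n)\psi(n)/n$ satisfies
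$$d(n)\le C+\tfrac12\max_{m<n}d(m)$$
for all large $n$. So $d$ is bounded, which proves (8).

**Bounding the strength.** Take an $M$-state machine of length $n$ with $\alpha=e^{-a}$ and $\beta=e^{-b}$. By symmetry assume $a\ge b$.

If $b\ge C\ell(n)$ for a large constant $C$, Proposition 9 gives $ab\lesssim n/f_{M+1}(n)$. Otherwise, data processing gives $(1-\beta)a\le D(n)+\log2$. Also $b\le(1+b)(1-\beta)$. By (8),
$$ab\le(1+b)(D(n)+\log2)\lesssim\frac{\ell(n)\,n}{\psi(n)}=\frac n{f_{M+1}(n)}.$$

By Proposition 1, the same bound holds for sequential tests with $M-1$ working states. Padding a test of length at most $w$ to length $\lceil w\rceil$ gives (H$_{M+1}$). ∎
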